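# MINIMIZING MAXIMUM COST ON A SINGLE MACHINE IN ALMOST LINEAR TIME

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We schedule $n$ jobs on a single machine, subject to a precedence graph with $e$ arcs, so as to minimize the maximum completion cost. The cost functions are arbitrary non-decreasing functions, accessible only through evaluations that take unit time. Lawler solved this problem in $O(n^2)$ time in 1973. Baker, Lawler, Lenstra and Rinnooy Kan extended that bound to the preemptive problem with release dates. We solve both problems by a deterministic algorithm that performs $(n+e)\,2^{O(\sqrt{\log n})}$ operations, regardless of the magnitude of the data. We then consider controllable processing times with integer time data and integer compression amounts. The two problems in which either the maximum cost or the linear compression cost is bounded, and the other is minimized, need only $O((n+e)\log^2(n+H))$ additional time, where $H$ is the total possible compression. We also show that $\Omega(n\log n)$ evaluations are necessary for fixed processing times, and $\Omega(n\log(n+H))$ for controllable ones.

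*Keywords:* Single machine scheduling; Maximum cost; Precedence constraints; Controllable processing times; Evaluation oracle

## 1. Introduction

The maximum cost criterion judges a schedule by its most expensive job. Makespan, maximum lateness and maximum weighted tardiness are special cases, and each can be minimized on one machine in nearly linear time. For general cost functions the standard algorithms are quadratic. This paper shows that monotonicity of the costs is enough for an almost linear running time.

The model is as follows. One machine has to process the jobs of $N=\{1,\ldots,n\}$. Job $j$ has a processing time $p_j>0$, a release date $r_j\ge0$ and a non-decreasing cost function $f_j:[0,\infty)\to\mathbb R$. An acyclic graph with $e$ arcs gives the precedence constraints: an arc $(i,j)$ means that $j$ cannot start until $i$ is complete. Preemption is allowed. If $C_j$ denotes the completion time of job $j$, the objective is the *maximum processing cost*

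$$F=\max_{j\in N}f_j(C_j).$$

This is problem $1|r_j,pmtn,prec|F$. When all release dates are zero our schedules have no preemptions, so the non-preemptive problem $1|prec|F$ is covered as well.

With *controllable* processing times, we choose $p_j=\overline p_j-h_j$ from a given interval $[\underline p_j,\overline p_j]$ and pay the *compression cost* $K=\sum_j\alpha_jh_j$, where $\alpha_j\ge0$. We then minimize either $K$ subject to $F\le U$, or $F$ subject to $K\le V$. Put $H=\sum_j(\overline p_j-\underline p_j)$.

An algorithm learns about the cost functions only by *evaluations*: it supplies $j$ and $t$ and receives $f_j(t)$. It has no access to inverses, break-points or intersection points. An evaluation, an arithmetic operation and a comparison each take unit time. Logarithms are binary.

We now recall the earlier work. Lawler [7] solves $1|prec|F$ in $O(n^2)$ time by building the sequence backwards, always placing last a cheapest job with no unscheduled successor. Baker, Lawler, Lenstra and Rinnooy Kan [1] solve $1|r_j,pmtn,prec|F$ within the same bound; see [8] for a textbook treatment. For maximum weighted tardiness without release dates, Hochbaum and Shamir [3] reduce the dependence on $n$ to $O(n\log^2n)$, and Fields and Frederickson [2] obtain $O(e+n\log n)$. Both use the linear form of the costs. With integer data one can also apply bisection, but the number of operations then grows with the length of the time horizon. To our knowledge, no subquadratic bound independent of the data has been given for general costs, even without release dates and precedence constraints.

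The trade-off between $F$ and $K$ is studied by Van Wassenhove and Baker [15], Tuzikov [14], and Hoogeveen and Woeginger [4]; the review [12] covers preemptive models. Our starting point is the paper of Shakhlevich, Shioura and Strusevich [10]. They consider independent jobs without release dates, real compression amounts, and explicitly listed piecewise linear costs. If $f_j$ has $m_j$ pieces and $L=\sum m_j$, they minimize $F$ subject to $K\le V$ in

$$O\Big(L+n^2+\Big(\sum\nolimits_j\log m_j+n\log n\Big)\log L\Big)$$

time. It is natural to ask whether the explicit description of the costs and the quadratic term can both be avoided. Already for $V=0$, this requires improving on Lawler's algorithm.

We prove the following results.

- Problem $1|r_j,pmtn,prec|F$ is solvable deterministically in $(n+e)\,2^{O(\sqrt{\log n})}$ time (Theorem 1). A polynomial-time variant makes $n\,2^{O(\sqrt{\log n})}$ evaluations, whatever the number of arcs (Theorem 2).
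- With integer time data and integer compression amounts, both problems with controllable times are solvable in $O((n+e)\log^2(n+H))$ additional time (Theorems 3 and 4).
- In the worst case, $\Omega(n\log(n+H))$ evaluations are necessary, where $H=0$ corresponds to fixed processing times (Theorem 5).

The main obstacle is that there are exponentially many possible completion times, and the processing times may have $n$ different orders of magnitude. Bisection may then need about $n$ evaluations per job. We instead solve a small instance made of jobs that matter at the current scale, and use its solution to predict the times at which the full instance should be examined. Setting aside numbers that are too large or too small for the current scale is familiar from strongly polynomial flow algorithms, such as Orlin's [9].

Section 2 restates the problem as a deletion process, and Section 3 shows how to carry out that process quickly. Section 4 treats controllable processing times. Section 5 contains concluding remarks, and the lower bound is proved in the Appendix.

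## 2. Fixed Processing Times: Reformulation in Terms of Safe Runs

Write $i\preceq j$ if $i=j$ or the precedence graph has a path from $i$ to $j$. For $Q\subseteq N$, write $p(Q)=\sum_{j\in Q}p_j$. We first normalize the instance in $O(e+n\log n)$ time.

**Algorithm Normalize**

**Step 1.** Replace each $r_j$ by $\max\{r_i\mid i\preceq j\}$. Renumber the jobs so that $r_1\le\cdots\le r_n$.

**Step 2.** Replace the arcs leaving each job by a binary out-tree, and then the arcs entering each job by a binary in-tree. The new inner nodes are *dummy nodes*, and their cost is identically $-\infty$.

Step 1 does not change the set of feasible schedules. After Step 2 the graph has $\nu=O(n+e)$ nodes, all in-degrees and out-degrees are at most two, and the relation $\preceq$ between jobs is unchanged. Dummy nodes are not jobs and are never scheduled.

For $Q\subseteq N$ and $i\in Q$, define

$$v_i(Q)=r_i+p(\{j\in Q\mid j\ge i\}),\qquad \psi(Q)=\max_{i\in Q}v_i(Q),$$

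with $\psi(\varnothing)=-\infty$. The function $\psi$ is monotone under inclusion. In every feasible schedule, some job of a non-empty set $Q$ completes at time $\psi(Q)$ or later.

Take a list of the jobs that is consistent with $\preceq$. Its *list schedule* always processes the first released unfinished job on the list, and can be built in $O(n\log n)$ time. It respects the precedence constraints, since a predecessor of $j$ is released no later than $j$ and has higher priority. If $Q$ is a prefix of the list, the machine works on $Q$ whenever a job of $Q$ is available. Considering the last uninterrupted period of work on $Q$, we see that all of $Q$ is complete by time $\psi(Q)$.

**Lemma 1** *Let $Q,W\subseteq N$. If some job of $Q$ has a larger number than every job of $W$, then $\psi(Q\cup W)\le\psi(Q)+p(W)$.*

**Proof.** For $i\in Q\cup W$, let $i'$ be the first job of $Q$ with $i'\ge i$. Since $r_i\le r_{i'}$, we have $v_i(Q\cup W)\le v_{i'}(Q)+p(W)$. □

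Like Lawler, we build the list from its end. For the recursion we need a version of this process in which only some jobs affect the time.

**Definition 1** *A **state** is a triple $S=(R,Q,A)$, where $R$ is a set of nodes closed under taking predecessors, $Q\subseteq N$, and $A\subseteq R\cap Q$. The jobs of $A$ are **active**, and $T=\psi(Q)$ is the **time** of the state.*

*A **step** is possible when $A\neq\varnothing$. It deletes from $R$ a **sink** $j$, that is, a node with no successor in $R$. If $j$ is active, it is also deleted from $Q$ and $A$; otherwise $Q$ and $A$ do not change. The **cost** of the step is $f_j(T)$, where $T$ is the time before the step.*

*A **run** is a sequence of consecutive steps. It is **complete** if it ends with $A=\varnothing$.*

Time does not increase along a run. With each state we associate the value

$$\beta(S)=\min_{b\in A}\ \max\{f_j(T)\mid j\in R,\ b\preceq j\},\tag{1}$$

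where $\beta(S)=+\infty$ if $A=\varnothing$.

**Definition 2** *The **level** at a given point of a run is the largest value of $\beta$ over the states visited so far, including the initial and the current state. A step is **safe** if its cost is at most the level just before it. A run is safe if all its steps are safe.*

A concatenation of safe runs is safe. The values $\beta$ and the levels appear only in the analysis, and the algorithm never computes them.

**Lemma 2** *Take a complete safe run from the state in which $R$ contains all nodes and $Q=A=N$. List the jobs in reverse order of deletion. The resulting list schedule is optimal.*

**Proof.** The list is consistent with $\preceq$, and $Q=A$ throughout the run. Consider any feasible schedule, with value $F'$, and any state $S$ of the run with $A\ne\varnothing$. Some $b\in A$ completes in that schedule no earlier than $T=\psi(Q)$, and so does every job $j\succeq b$. Hence $\beta(S)\le F'$. By safety, every step costs at most $F'$.

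Just before job $j$ is deleted, $Q$ is the prefix of the list that ends with $j$. The list schedule therefore satisfies $f_j(C_j)\le f_j(\psi(Q))\le F'$. □

The freedom in Definition 2 is essential. For unit jobs with $f_j(t)=\lceil t\rceil+\varepsilon_{j,\lceil t\rceil}$ and arbitrary $\varepsilon_{j,s}\in(0,1)$, always deleting a cheapest job means computing $n$ unrelated minima. That takes $\Omega(n^2)$ evaluations.

**Lemma 3** *After $O(\nu\log\nu)$ preprocessing, each of the following operations takes $O(\log\nu)$ time:*

*(a) delete a sink from $R$, or undo the last deletion not yet undone;*

*(b) given $i\in R$, find a sink $\operatorname{sink}(i)$ of $R$ with $i\preceq\operatorname{sink}(i)$;*

*(c) insert a job into $Q$, delete a job from $Q$, or compute $\psi(Q)$;*

*(d) given $a<\psi(Q)$, find the smallest $i\in Q$ with $v_i(Q)>a$.*

**Proof.** Let each node of $R$ that is not a sink point to its first immediate successor in $R$, in some fixed order. The pointers form a forest whose roots are the sinks. An operation (a) changes at most two pointers, and (b) asks for a root. The dynamic trees of Sleator and Tarjan [13] support linking, cutting and root finding in $O(\log\nu)$ time each.

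For (c) and (d), use a balanced binary tree with leaves $1,\ldots,n$. Each tree node stores $p$ and $\psi$ of the part of $Q$ below it. If the parts below its left and right children are $Q_1$ and $Q_2$, then

$$\psi(Q_1\cup Q_2)=\max\{\psi(Q_1)+p(Q_2),\ \psi(Q_2)\}.$$

An update follows one path to the root. For (d), descend from the root while recording the total length of the jobs of $Q$ to the right of the current subtree. □

## 3. Fixed Processing Times: Solution via Recursive Look-Ahead

Put $g=\max\{4,\,2^{\lceil\sqrt{\log\nu}\rceil}\}$. By induction on $\ell\ge0$ we construct a procedure with the following specification.

> **Batch$(\ell,S)$.** Given a state $S$ with at most $g^{\ell+2}$ active jobs, return a safe run from $S$ that has exactly $g^\ell$ steps, or has fewer steps and is complete. Leave the data structures as they were at the start of the call.

For $\ell\le1$, each step evaluates $f_{\operatorname{sink}(b)}(T)$ for every $b\in A$ and deletes the cheapest of these sinks. By (1), its cost is at most the value $\beta$ of the current state, so the step is safe.

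From now on let $\ell\ge2$, and define

$$k=g^{\ell+2},\qquad \kappa=g^{\ell+1}/4,\qquad z=g^\ell,\qquad q=g^{\ell-1}.$$

Note that $q<\kappa$. The run to be returned is called the *main run*. The symbols $R,Q,A,T$ refer to its current state, and $\lambda$ denotes its current level. We show that each step appended to the main run is safe, assuming that the earlier ones are.

### 3.1. The Reserve

The procedure keeps a *reserve*, which consists of a time $a$ and a list $Z^*$ of nodes. Initially $a=-\infty$ and there is no list. Afterwards $a$ only increases, and the following conditions hold.

- **(R1)** At some state already reached by the main run, the nodes of $Z^*$ could be deleted from $R$ as sinks in the listed order. The list either has $z$ nodes or contains all jobs active at that state.
- **(R2)** $f_j(a)\le\lambda$ for all $j\in Z^*$.

Two rules take priority over all other instructions of the call.

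- **Stopping rule.** As soon as the main run has $z$ steps or is complete, undo it in the data structures and return it.
- **Reserve rule.** As soon as $T\le a$, delete the remaining nodes of $Z^*$ in the listed order.

Under the reserve rule, each node is a sink when its turn comes, by (R1). The steps are safe because $f_j(T)\le f_j(a)\le\lambda$. Again by (R1), the stopping rule applies no later than the end of the list.

Thus $a<T$ whenever any other instruction is executed. Our aim is to close the gap between $a$ and $T$.

### 3.2. Testing a Time

Let $a<t\le T$. The next procedure either moves $T$ below $t$ or raises $a$ to $t$.

**Procedure Test$(t)$**

**Step 1.** Put the nodes $\operatorname{sink}(b)$, $b\in A$, into a heap with keys $f_j(t)$, without duplicates. Start with an empty list $Z$. Until $|Z|=z$ or $A\subseteq Z$, repeat the following:

- **(a)** Extract a node $j$ of minimum key, append it to $Z$, and delete it temporarily from $R$.
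- **(b)** For each immediate predecessor $i$ of $j$, insert $\operatorname{sink}(i)$ unless it is already in the heap.

Then restore $R$ and put $y=\max_{j\in Z}f_j(t)$.

**Step 2.** If $A\cap Z=\varnothing$, go to Step 3. Otherwise call Batch$(\ell-2,(R,Q,A\cap Z))$ and examine the returned steps in order:

- **(a)** If the step costs at least $y$, go to Step 3.
- **(b)** Otherwise append it to the main run. If now $T<t$, end the test.

If all returned steps have been appended and $T\geq t$, repeat Step 2.

**Step 3.** Set $a=t$ and $Z^*=Z$.

The recursive call is allowed, since $|A\cap Z|\le z=g^{(\ell-2)+2}$.

**Lemma 4** *All steps appended by Procedure Test are safe. The reserve set in Step 3 satisfies (R1) and (R2).*

**Proof.** During Step 1, each $b\in A$ not yet in $Z$ has a node $j\succeq b$ in the heap. Indeed, if such a node $j\ne b$ is extracted, then $b\preceq i$ for some immediate predecessor $i$ of $j$, and $\operatorname{sink}(i)$ takes its place.

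Apply this observation just before a key equal to $y$ is extracted. For every $b\in A\setminus Z$ we obtain a node $w_b\in R$ with

$$b\preceq w_b,\qquad f_{w_b}(t)\ge y.$$

Each step appended in Step 2 is made at a time $T\ge t$ and costs less than $y$. It therefore deletes no node $w_b$, and hence no job of $A\setminus Z$. It follows that the main run and the auxiliary run have the same sets $R$ and $Q$ for as long as steps are appended. For corresponding states $S=(R,Q,A)$ and $S'=(R,Q,A\cap Z)$ with time at least $t$, the presence of the nodes $w_b$ gives

$$\beta(S)\ge\min\{\beta(S'),y\}.\tag{2}$$

Suppose that an examined step costs $c$. The auxiliary run is safe, so $c\le\beta(S')$ for some state $S'$ that it visits before this step. By (2), $\lambda\ge\min\{c,y\}$. If $c<y$, the step is safe in the main run. If $c\ge y$, then $\lambda\ge y$. When Step 3 is reached because $A\cap Z=\varnothing$, inequality (2) also gives $\lambda\ge y$.

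This proves (R2), and (R1) holds by the construction of $Z$. □

For a finite set $\Gamma$ of times, define **Search$(\Gamma)$** as follows: while $\Gamma\cap(a,T]$ is non-empty, apply Procedure Test to a median of that set. Each test at least halves the set. After $O(\log(|\Gamma|+1))$ tests, either the call of Batch has ended or

$$\Gamma\cap(a,T]=\varnothing.\tag{3}$$

### 3.3. Choosing the Times to Test

Call an active job $b$ *short* if $p_b<T-a$, and *long* otherwise. Call it *relevant* if $v_i(Q)>a$ for some $i\in Q$ with $i\le b$. During the call, $A$ and $Q$ shrink and $a$ grows. Hence the set of short jobs and the set of relevant jobs can only shrink.

Batch$(\ell,S)$ repeats the following procedure until the stopping rule applies.

**Procedure Round**

**Step 1.** Select three sets of active jobs, taking all eligible jobs whenever there are fewer than $\kappa$:

- $X_1$ consists of the $\kappa$ relevant jobs with the smallest numbers;
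- $X_2$ consists of the $\kappa$ short jobs with the largest processing times;
- $X_3$ consists of the $\kappa$ active jobs with the largest numbers.

Put $X=X_1\cup X_2\cup X_3$. Let $Y$ be the set of jobs in $A\setminus X$ that are both long and relevant, and put $W=A\setminus(X\cup Y)$. Let $\delta$ be the largest processing time of a short job outside $X$, or $0$ if there is none. These sets and $\delta$ stay fixed during the round.

**Step 2.** Call Batch$(\ell-1,(R,Q\setminus W,X))$. The returned run is the *look-ahead*. Let it delete the nodes $j_1,\ldots,j_{q'}$ at times $\tau_1\ge\cdots\ge\tau_{q'}$, where $q'\le q$.

**Step 3.** Perform Search$(\{\tau_1,\ldots,\tau_{q'}\})$.

**Step 4.** For $i=1,\ldots,q'$, do the following:

- **(a)** If the main run has deleted a job of $Y$, end the round. The round has *type I*.
- **(b)** If $T\ge\tau_i$, go to Step 5.
- **(c)** If $j_i\in R$, delete $j_i$ in the main run.

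If the loop finishes, end the round. The round has *type II*.

**Step 5.** Using the present value of $a$, form $\Gamma=\{a+\delta,a+2\delta,\ldots,a+k\delta\}$ and perform Search$(\Gamma)$. The round has *type III*.

The call in Step 2 is allowed because $|X|\le3\kappa\le g^{\ell+1}$. The look-ahead behaves as if the jobs of $W$ took no time and the jobs of $Y$ always remained to be processed.

In the next two proofs, the subscript $0$ marks values at the start of the round.

**Lemma 5** *Every deletion in Step 4(c) is a safe step.*

**Proof.** The successors of $j_i$ in $R_0$ are among $j_1,\ldots,j_{i-1}$, and the main run has deleted all of these. Thus $j_i$ is a sink.

Fix $s\le i$, and let $S'=(R',Q',A')$ be the state of the look-ahead just before its $s$-th step. Then

$$Q'=(Q_0\setminus A_0)\cup Y\cup A',\qquad \psi(Q')=\tau_s\ge\tau_i>T.$$

Since $\psi$ is monotone, $Q'\not\subseteq Q$. The set $Q$ still contains $Q_0\setminus A_0$ and, by Step 4(a), all of $Y$. So the main run has deleted a job of $A'$.

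Let $b$ be the first such job. Just before its deletion, the main run still had all of $Q'$ in its set $Q$, so its time was at least $\tau_s$. Every node $j\in R_0$ with $j\succeq b$ was deleted by the main run no later than $b$. That deletion was a safe step made at a time at least $\tau_s$, and therefore $f_j(\tau_s)\le\lambda$. Since $b\in A'$ and $R'\subseteq R_0$, definition (1) gives $\beta(S')\le\lambda$.

This holds for all $s\le i$, so the level of the look-ahead before its $i$-th step is at most $\lambda$. The look-ahead is safe, and hence $f_{j_i}(T)\le f_{j_i}(\tau_i)\le\lambda$. □

**Lemma 6** *A call of Batch starts at most $10g$ rounds.*

**Proof.** We count the rounds of each type that end without triggering the stopping rule.

*Type I.* Suppose that $b\in Y$ has been deleted. This job was long, so for every $i\in Q$ with $i<b$ we now have

$$v_i(Q)\le v_i(Q_0)-p_b\le T_0-p_b\le a_0\le a.$$

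Thus no job with a number below $b$ is relevant any longer. At the start of the round, $b$ was relevant and outside $X_1$. Hence $X_1$ consisted of $\kappa$ relevant jobs, all with numbers below $b$. The number of relevant jobs has fallen by at least $\kappa$, so there are at most $k/\kappa=4g$ rounds of this type.

*Type II.* The main run has deleted all of $j_1,\ldots,j_{q'}$ during the round. If $q'<q$, the look-ahead was complete, so $|X|<q<\kappa$. Then $X=X_3=A_0$, and the main run would be complete as well. Hence $q'=q$, and there are at most $z/q=g$ rounds of this type.

*Type III.* Consider the moment when Step 4(b) passes control to Step 5, and let $Q'$ be the second component of the look-ahead state just before its $i$-th step. Property (3), established in Step 3, still holds. Together with $T\ge\tau_i$ it gives

$$\psi(Q')=\tau_i\le a.\tag{4}$$

The main run has deleted $j_1,\ldots,j_{i-1}$, so $Q\subseteq Q'\cup W$.

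Choose $u\in Q$ with $v_u(Q)=T>a$, and put $W'=\{j\in W\cap Q\mid j\ge u\}$. The jobs of $W'$ are relevant now, so they were relevant at the start of the round. As they lie outside $X\cup Y$, they were short at that time. Therefore $p(W')\le k\delta$.

If $W'\ne\varnothing$, then $|X_3|=\kappa>q$. So $Q'$ contains a job of $X_3$, and that job has a larger number than every job of $W'$. By Lemma 1 and (4),

$$T=v_u(Q)\le\psi(Q'\cup W')\le\psi(Q')+p(W')\le a+k\delta.\tag{5}$$

If $W'=\varnothing$, the same inequalities hold without Lemma 1.

Since $T>a$, we have $\delta>0$. Thus there was a short job outside $X$, and $X_2$ consists of $\kappa$ jobs, each of length at least $\delta$. By (5) and (3), the search in Step 5 ends with $T-a<\delta$. Each job of $X_2$ has then been deleted or has become long. The number of short jobs has fallen by at least $\kappa$, so there are at most $4g$ rounds of this type.

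Adding the last, interrupted round gives at most $9g+1\le10g$ rounds. □

Each test terminates, since every repetition of its Step 2 follows an extension of the main run. Lemmas 4–6 therefore show that Batch meets its specification.

### 3.4. The Running Time

The complete algorithm is as follows.

**Algorithm MaxCost**

**Step 1.** Run Algorithm Normalize and build the data structures of Lemma 3. Let $\ell^*\ge0$ be the smallest integer with $g^{\ell^*+2}\ge n$.

**Step 2.** Start from the state of Lemma 2. While the current state $S$ has active jobs, call Batch$(\ell^*,S)$ and carry out the returned run.

**Step 3.** List the jobs in reverse order of deletion and output the list schedule.

Let $P_\ell$ be the worst-case running time of Batch$(\ell,\cdot)$, where $\ell\le\ell^*$. For $\ell\le1$ we have $P_\ell=O(g^{2\ell+2}\log\nu)$. For $\ell\ge2$, the work consists of three parts.

1. Each round makes one call with parameter $\ell-1$. There are at most $10g$ such calls.
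2. Each round makes $O(\log k)=O(\log\nu)$ tests. Within a test, every call with parameter $\ell-2$, except possibly the last, contributes $g^{\ell-2}$ steps to the main run. The total number of these calls is at most $z/g^{\ell-2}+O(g\log\nu)$. This is $O(g^2)$, because $\log\nu\le\log^2g=O(g)$.
3. Outside the recursive calls, Steps 1 and 2 of a round, the preparation of a search, and Step 1 of a test each take $O(k\log\nu)$ time, by sorting and Lemma 3. Preparing one call with parameter $\ell-2$ takes $O(z\log\nu)$ time, and so does carrying out and undoing the main run. The total is $O(gk\log^2\nu)$.

For an absolute constant $c$, we obtain

$$P_\ell\le10g\,P_{\ell-1}+cg^2P_{\ell-2}+cg^{\ell+3}\log^2\nu .$$

The time per step, $\widetilde P_\ell=P_\ell/g^\ell$, thus satisfies

$$\widetilde P_\ell\le10\widetilde P_{\ell-1}+c\widetilde P_{\ell-2}+cg^3\log^2\nu,\qquad \widetilde P_0,\widetilde P_1=O(g^3\log\nu).$$

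By induction, $\widetilde P_\ell\le2^{O(\ell+1)}g^3\log^2\nu$.

Since $g^{\ell^*}\le\nu$, we have $\ell^*\le\sqrt{\log\nu}$, and Step 2 makes at most $\lceil\nu/g^{\ell^*}\rceil\le2\nu/g^{\ell^*}$ calls. These calls take $2\nu\widetilde P_{\ell^*}=\nu\,2^{O(\sqrt{\log\nu})}$ time in total. As $\nu=O(n+e)=O(n^2)$, Lemma 2 yields our main result.

**Theorem 1** *For arbitrary non-decreasing cost functions given by a unit-time evaluation oracle, problems $1|r_j,pmtn,prec|F$ and $1|prec|F$ are solvable deterministically in $(n+e)\,2^{O(\sqrt{\log n})}$ time.*

The algorithm uses cost values only in comparisons. Every finite time that it computes is an integer combination of the $r_j$ and $p_j$ with polynomially bounded coefficients. It is therefore strongly polynomial.

When evaluations are expensive, their number can be made independent of $e$.

**Theorem 2** *The problems of Theorem 1 are solvable in polynomial time with $n\,2^{O(\sqrt{\log n})}$ evaluations.*

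**Proof.** Omit the dummy nodes, so that $\nu=n$, and find sinks by graph search. Apart from the data structure, bounded degrees were needed only to limit the number of heap insertions in Step 1 of Procedure Test.

Modify that step so that each active job $b$ not yet in $Z$ keeps one node $\operatorname{sink}(b)$ in the heap, and chooses a new one only when that node is extracted. The proof of Lemma 4 still applies. Each inserted node is either extracted or kept by some job until the end, so the step makes at most $z+k$ evaluations. The recurrence above now bounds the number of evaluations, with $\nu=n$, and every other operation takes polynomial time. □

## 4. Controllable Processing Times

In this section the values $r_j$ and $1\le\underline p_j\le\overline p_j$ are integers, and the compression amounts $h_j$ must be integers. Release dates, preemption and precedence constraints are as before. We show that one optimal schedule for the fully compressed jobs identifies all the times at which the costs need to be examined.

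We write $\psi_p$ to show the dependence of $\psi$ on the processing times. Call deadlines $d_j$ *consistent* if $d_i\le d_j$ whenever $i\preceq j$. Consistent deadlines can be met if and only if

$$\psi_p(Q)\le\max_{j\in Q}d_j\quad\text{for all non-empty }Q\subseteq N.\tag{6}$$

This is the classical condition for the earliest deadline rule; cf. [5]. Its necessity follows from Section 2. For sufficiency, take the list schedule in order of deadlines, with ties broken consistently with $\preceq$, and apply (6) to each prefix.

Apply Theorem 1 to the processing times $\underline p_j$. Let $F^0$ be the optimal value, and let $C_j^0$ be the completion times in the resulting schedule, which are integers. Shortening jobs cannot increase the optimum, so no choice of processing times gives a value below $F^0$. Define

$$D=\{C_j^0+s\mid j\in N,\ s=0,1,\ldots,H\}.$$

For $y\ge F^0$, put

$$d_j(y)=\max\{t\in D\mid f_j(t)\le y\}.$$

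This is well defined because $f_j(C^0_j)\le F^0$.

**Lemma 7** *Let $y\ge F^0$, and let $p$ be an integer vector with $\underline p\le p\le\overline p$. A feasible schedule with processing times $p$ and $F\le y$ exists if and only if a feasible schedule with processing times $p$ meets the deadlines $d_j(y)$.*

**Proof.** A schedule that meets these deadlines has $F\le y$. Conversely, take a feasible schedule with $F\le y$ and completion times $C_j$. Let $d'_j$ be the largest element of $D$ that does not exceed $\max\{C_j,C_j^0\}$. The deadlines $d'_j$ are consistent, and $C_j^0\le d'_j\le d_j(y)$. It suffices to verify (6) for them.

Fix $Q$, and put $C=\max_{j\in Q}C_j^0$ and $t=\psi_p(Q)$. Then

$$t\le\psi_{\underline p}(Q)+H\le C+H.$$

If $t\le C$, then $t\le\max_{j\in Q}d'_j$. Otherwise $t$ is an integer in $(C,C+H]$, so $t\in D$. Some $j\in Q$ has $C_j\ge t$, and for that job $d'_j\ge t$. □

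The set $D$ need not be written out. Sort the values $C_j^0$ as $c_1\le\cdots\le c_n$, and put $c_{n+1}=\infty$. In lexicographic order of $(i,s)$, the numbers

$$\min\{c_i+s,\ c_{i+1}\},\qquad 1\le i\le n,\quad 0\le s\le H,\tag{7}$$

form a non-decreasing sequence of length $n(H+1)$ whose set of values is $D$. Any term can be computed in constant time.

### 4.1. Limited Processing Cost

We minimize $K$ subject to $F\le U$. If $U<F^0$, the problem is infeasible. Otherwise, binary search in (7) finds all deadlines $d_j(U)$ in $O(n\log(n+H))$ time.

Replace each $d_j(U)$ by $\min\{d_i(U)\mid i\in N,\ j\preceq i\}$. This takes $O(n+e)$ time, makes the deadlines consistent, and does not change which feasible schedules meet them. By (6), the precedence constraints can now be ignored when choosing the processing times.

Shioura, Shakhlevich and Strusevich [11] show that the total compression cost can be minimized over real processing times in $O(n\log n)$ time on one preemptive machine with release dates and deadlines. An integer optimum is obtained as follows. The feasible vectors $p$ form the intersection of an integral polymatroid with an integral box. By Theorems 2 and 3 of [10], the greedy vector for a non-increasing ordering of the $\alpha_j$ is optimal and integral. If we replace the $\alpha_j$ by distinct positive weights in the same order, this vector becomes the unique optimum, so the algorithm of [11] returns it.

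Together with Lemma 7, this proves the following.

**Theorem 3** *Suppose that the time data and compression amounts are integers, $\underline p_j\ge1$, and the non-decreasing costs are given by an evaluation oracle. Then problem $1|r_j,pmtn,prec,\,p_j=\overline p_j-h_j,\,F\le U|K$ is solvable in*

$$(n+e)\,2^{O(\sqrt{\log n})}+O(n\log(n+H))$$

*time. Each further value of $U$ takes $O(e+n\log(n+H))$ time.*

### 4.2. Limited Compression Cost

We now minimize $F$ subject to $K\le V$, where $V\ge0$. Call $y$ *affordable* if some solution has $F\le y$ and $K\le V$. The optimum $F^*$ is the smallest affordable value, and Theorem 3 provides a test for affordability.

By Lemma 7, some optimal solution meets the deadlines $d_j(F^*)$. Hence $F^*=\max_jf_j(d_j(F^*))$. So $F^*$ occurs in one of the $n$ sorted arrays obtained by applying $f_1,\ldots,f_n$ to the sequence (7).

We search these arrays by the weighted median technique of Johnson and Mizoguchi [6]. In each array, keep the range of entries that lie strictly between the largest value known to be unaffordable and the smallest value known to be affordable. Initially these two values are $-\infty$ and $+\infty$. Take the middle entry of each non-empty range, weighted by the length of the range, and test a weighted median $y$ of these entries.

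At least a quarter of the remaining entries are at most $y$, and at least a quarter are at least $y$. Either outcome therefore removes at least a quarter of them. After $O(\log(n+H))$ tests no entries remain, and the smallest affordable value found is $F^*$. Each test, together with the binary searches that update the ranges, takes $O(e+n\log(n+H))$ time.

**Theorem 4** *Under the assumptions of Theorem 3, problem $1|r_j,pmtn,prec,\,p_j=\overline p_j-h_j,\,K\le V|F$ is solvable in*

$$(n+e)\,2^{O(\sqrt{\log n})}+O((n+e)\log^2(n+H))$$

*time.*

The next statement shows that the dependence on $H$ cannot be removed, and that the term $n\log(n+H)$ in Theorem 3 is best possible. Its proof is in the Appendix.

**Theorem 5** *Let $n\ge2$, and let $H\ge0$ be a multiple of $n$. For either problem of this section, any algorithm that outputs an optimal schedule with probability at least $2/3$ makes $\Omega(n\log(n+H))$ evaluations in the worst case. This holds without release dates or precedence constraints, and with costs in $\{0,1\}$. In particular, $1||F$ requires $\Omega(n\log n)$ evaluations.*

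## 5. Conclusion

The quadratic bounds of Lawler [7] and of Baker, Lawler, Lenstra and Rinnooy Kan [1] can be replaced by an almost linear bound, with no assumption on the cost functions beyond monotonicity. By Theorems 2 and 5, the worst-case number of evaluations needed to find an optimal schedule is $n^{1+o(1)}$. With integer controllable processing times, the number of operations depends on the magnitude of the data only through the logarithm of the total possible compression.

The improvement is asymptotic, and we have not tried to reduce the constants in the recursion. It remains open whether the factor $2^{O(\sqrt{\log n})}$ can be replaced by a power of $\log n$, and whether the square of the logarithm in Theorem 4 is needed. Theorems 3 and 4 concern integer compression amounts, so they complement the exact algorithms of [10] for real compression amounts and piecewise linear costs.

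## Appendix A: Proof of Theorem 5

Write $H=nm$. Take $\underline p_j=1$, $\overline p_j=m+1$, $\alpha_j=n+1-j$ and $U=0$. For a hidden deadline $d_j$, let $f_j(t)=0$ if $t\le d_j$, and $f_j(t)=1$ otherwise.

Each evaluation returns one bit. Once the explicit data and the random choices are fixed, an algorithm that makes at most $E$ evaluations has at most $2^E$ possible outputs. Suppose that $M$ instances share their explicit data, and no two of them share an optimal schedule. Averaging over these instances gives $2^E\ge2M/3$. We construct two such families.

*Hidden sequence.* Take $V=0$. For a permutation $\pi$, put $d_{\pi(i)}=i(m+1)$. In either problem, the only optimal schedule leaves all jobs uncompressed and processes them in the order $\pi$. Thus $M=n!$ and $E=\Omega(n\log n)$. Since $n+H=n(m+1)$, this proves the theorem when $m+1\le n^4$, including the case $m=0$ of fixed processing times.

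*Hidden processing times.* Now let $m+1>n^4$. For $p^*\in\{1,\ldots,m+1\}^n$, put $d_j=p_1^*+\cdots+p_j^*$. Every schedule with $F=0$ satisfies $p_1+\cdots+p_j\le d_j$ for all $j$. Hence

$$\sum_{j=1}^n\alpha_jp_j=\sum_{j=1}^n(p_1+\cdots+p_j)\le\sum_{j=1}^nd_j,$$

with equality only for $p=p^*$. So $p^*$ is the unique vector of least compression cost among those that allow $F=0$.

The compression cost takes at most $n^2(m+1)$ values. Some value $V$ is therefore shared by at least $M=(m+1)^{n-1}/n^2$ vectors $p^*$. For these instances, every optimal schedule of either problem has processing times $p^*$. Finally,

$$\log M=(n-1)\log(m+1)-2\log n\ge\Big(n-\frac32\Big)\log(m+1)=\Omega(n\log(n+H)).$$

This completes the proof. □
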